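# Dimension-Free PAC Prediction Sets Under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC prediction set must cover the true label at a prescribed rate, with high probability over the calibration data. Under an unknown label shift, existing algorithms achieve this by guarding against every importance weight in a confidence region. We show that this strategy can over-cover by order $\sqrt{K/n}$ with $K$ classes and $n$ unlabeled target examples, however the region is built from the true and predicted labels. We then give a polynomial-time algorithm that bounds the target error directly, using iterative refinement on fresh data. It is PAC at every sample size under label shift alone. If the confusion matrix is well conditioned and each class has polylogarithmically many labeled examples, its over-coverage is of order $\sqrt{\chi/m+1/n}$, with no factor of $K$. Here $m$ is the number of labeled examples and $\chi$ is the second moment of the weights. This rate is minimax optimal, including its dependence on the condition number and the confidence level. In regular problems the algorithm also attains the optimal leading constant, even when $K$ is nearly linear in $m$ and much larger than $n$.

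## 1 Introduction

A classifier is safer to act on when it reports all the labels it cannot rule out. Such a report must contain the true label often enough, and it must be short enough to inform a decision. Both goals become harder when the class frequencies at deployment differ from those seen in calibration.

Conformal methods address the first goal by calibrating a threshold on the scores of a model. The *probably approximately correct (PAC)* form of their guarantee asks that the error rate be at most $\varepsilon$, except for a fraction $\delta$ of calibration datasets (Vovk, 2012; Park et al., 2020).

We study both goals under *label shift*: class frequencies change arbitrarily, while the covariate distribution within each class is preserved. The data are $m$ labeled source examples and $n$ unlabeled target examples.

Si et al. (2024) gave a PAC algorithm for this setting. They run Gaussian elimination on intervals to enclose the $K$ importance weights, and choose a threshold that is safe throughout the resulting box. Li et al. (2026) replace the box by the smallest region compatible with the same input intervals. Both methods pay for uncertainty in all $K$ weights, although coverage depends on only one linear functional of them.

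Our algorithm bounds that functional directly. It repeatedly rewrites an unobservable average over target labels as an observable average over target predictions, plus a residual. The error of this process is controlled by quantities that the algorithm sees, so the bound is valid whether or not the residual shrinks. We prove that the residual shrinks geometrically long before the confusion matrix can be estimated in operator norm.

**Contributions.** Let $\kappa$ be the condition number of the confusion matrix and $\chi$ the second moment of the importance weights, both defined in Section 2. Our main result, Theorem 3.4, gives the PAC guarantee without the support, invertibility and positivity hypotheses of Si et al. (2024), together with a size guarantee. If every class has an expected count of order at least $\kappa^2\log^2(m/\delta)$, our sets are contained in the oracle sets for error level $\varepsilon-\Delta$, where

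$$\Delta=O\Big(\kappa\sqrt{(\chi/m+1/n)\log(2/\delta)}\Big).$$

Theorem 4.1 gives a matching lower bound. Theorems 3.6 and 4.2 identify the exact leading constant and show that our algorithm attains it. Theorem 4.3 shows that confidence regions for the weights lose a factor of order $\sqrt K$.

**Example.** Fix small $\varepsilon$ and $\delta$. Suppose the source is balanced, each class is recognized with probability at least $2/3$, and no class frequency grows more than tenfold. Then $\kappa\le3$ and $\chi\le10$. Our algorithm is within $\Delta$ of the oracle with

$$m=O(K\log^2K+\Delta^{-2}),\qquad n=O(\Delta^{-2}).$$

On some such problems, guarding against a confidence region requires $n=\Omega(K\Delta^{-2})$ for small $\Delta$.

**Related work.** The closest results are those of Si et al. (2024), who build on the interval-weight method of Park et al. (2022), and Li et al. (2026). The region of Li et al. already covers the weights without invertibility, and they bound its diameter. What is new here is an optimal size guarantee for an algorithm whose validity needs no such condition.

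Podkopaev & Ramdas (2021) treat marginal coverage under label shift, and Angelopoulos et al. (2023) give confidence intervals for target label averages. Lee et al. (2025) develop asymptotically efficient inference for target parameters. For *known* covariate shift, Isaev et al. (2026) establish the minimax calibration rate $\sqrt{\chi/m}$ on a fixed-score benchmark. Appendix A credits the techniques we use.

## 2 Problem Formulation

### 2.1 Background on Label Shift

Let $P$ and $Q$ be the source and target distributions on $\mathcal X\times[K]$, with label probability vectors $p$ and $q$. We observe independent samples from $P^m$ and $Q_X^n$, where $m,n,K\ge2$.

**Assumption 2.1** (Label shift). There are distributions $P_1,\dots,P_K$ on $\mathcal X$ such that $P(dx,y)=p_yP_y(dx)$ and $Q(dx,y)=q_yP_y(dx)$.

We are given a fixed score $f:\mathcal X\times[K]\to\mathbb R$ and a fixed classifier $g:\mathcal X\to[K]$, typically $g(x)=\arg\max_yf(x,y)$. Write $Z=g(X)$. The confusion matrix has entries $A_{yz}=P_y(Z=z)$, so the target law of $Z$ is $\mu=A^\top q$ (Lipton et al., 2018).

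**Assumption 2.2.** We have $p_{\min}:=\min_yp_y>0$, and $A$ is invertible.

This is equivalent to the invertibility assumption of Si et al. (2024). We use it only for size guarantees.

Throughout, $\|\cdot\|$ is the maximum norm of a vector or the maximum absolute row sum of a matrix. The symbol $\circ$ denotes the entrywise product, and $\lesssim$ hides a universal constant. Under Assumption 2.2, let $w_y=q_y/p_y$ and

$$\kappa=\|A^{-1}\|\ge1,\qquad \chi=\sum_y\frac{q_y^2}{p_y}\in[1,\|w\|],\qquad s^2=\frac\chi m+\frac1n .$$

The algorithm is not told any of these quantities.

### 2.2 PAC Prediction Sets and Their Size

We consider the sets $C_\tau(x)=\{y:f(x,y)\ge\tau\}$. Let $L_\tau=\mathbf 1\{f(X,Y)<\tau\}$, and let $e_\tau(y)=P_y(f(X,y)<\tau)$ be the error on class $y$. The target error

$$\theta(\tau)=Q(Y\notin C_\tau(X))=q^\top e_\tau$$

is nondecreasing and left-continuous.

Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. A possibly randomized algorithm with output $\hat\tau\in[-\infty,\infty]$ is *PAC* if

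$$\mathbb P[\theta(\hat\tau)\le\varepsilon]\ge1-\delta\quad\text{for all }(P,Q)\text{ satisfying Assumption 2.1}.\tag{1}$$

The choice $\hat\tau=-\infty$ returns every label and satisfies (1), so we also need a benchmark for size. An oracle that knows $Q$ and is allowed error $u$ uses

$$\tau^*(u)=\sup\{\tau\in\mathbb R:\theta(\tau)\le u\},\qquad\sup\varnothing=-\infty .$$

We seek $\hat\tau\ge\tau^*(\varepsilon-\Delta)$ for a small *slack* $\Delta$. This gives $C_{\hat\tau}(x)\subseteq C_{\tau^*(\varepsilon-\Delta)}(x)$ for every $x$.

## 3 Algorithm

We construct an upper confidence bound $U(\tau)$ for $\theta(\tau)$ and raise $\tau$ until the bound first exceeds $\varepsilon$. The starting point is that, for every $h\in\mathbb R^K$,

$$\theta(\tau)=\mu^\top h+q^\top(e_\tau-Ah).\tag{2}$$

The first term is a mean over unlabeled target data. The second involves the unknown $q$, and Section 3.1 estimates it. The noise level of that estimate also involves $q$, and Section 3.2 bounds it.

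Fix a parameter $\alpha\in(0,1/4]$. The choice $\alpha=1/4$ suffices for the minimax rate. Set

$$M=\frac m{\alpha\delta},\quad \lambda=10\log M,\quad T=\lceil\log_2m\rceil,\quad J=\Big\lceil\frac{5\lambda}{\alpha^2}\Big\rceil,\quad \pi_t=\frac\alpha{10}\Big(2^{-t}+\frac1{T+1}\Big).$$

Let $m_y$ be the number of source examples of class $y$, and let $N=\min_ym_y$. If $N<5(T+1)/\alpha$, the algorithm returns $-\infty$. Otherwise it splits the source data into disjoint folds, looking only at the labels:

- For $t=0,\dots,T$, fold $F_t$ has $\lceil\pi_tm_y\rceil$ examples of class $y$.
- For $t=0,\dots,T$, fold $F'_t$ has $k_t=\lceil\pi_tN\rceil$ examples of each class.
- The main fold $F$ has the remaining $m'_y$ examples of class $y$.

The small folds use at most $0.6\alpha m_y+2(T+1)\le\alpha m_y$ examples of class $y$, so $m'_y\ge(1-\alpha)m_y$.

Let $\hat A_t$ be the empirical confusion matrix of $F_t$. Let $G_t$ be the inverse of the empirical confusion matrix of $F_t'$, or zero if that matrix is singular. Let $\hat\mu$ be the empirical law of $Z$ in the target sample. The lemmas of this section are conditional on the source labels, and their noise level is

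$$\rho^2=\sum_y\frac{q_y^2}{m_y}+\frac1n .$$

### 3.1 Iterative Refinement with Fresh Data

To estimate $q^\top r$ for a vector $r$, start from $r^1=r$ and compute

$$u^t=G_tr^t,\qquad r^{t+1}=r^t-\hat A_tu^t,\qquad t=1,\dots,T.\tag{3}$$

The outputs are an estimate and an error multiplier, both observable:

$$\psi(r)=\hat\mu^\top\sum_{t=1}^Tu^t,\qquad a(r)=2\sqrt\lambda\sum_{t=1}^T\frac{\|u^t\|}{\sqrt{\pi_t}}+\sqrt m\,\|r^{T+1}\|.$$

**Lemma 3.1** (Observable Error Bound). *Under Assumption 2.1, for each fixed $r$, with probability at least $1-2(T+1)e^{-\lambda}$,*

$$|q^\top r-\psi(r)|\le a(r)\rho.\tag{4}$$

For $a(r)$ to be small, the residuals must contract. The usual analysis of iterative refinement requires the inverted matrix to be close to $A$. That can fail here: if the rows of $A$ have diffuse mass and there are far fewer than $K$ examples per class, the empirical matrix stays at constant distance from $A$. Its inverse is nevertheless accurate on any one vector.

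**Lemma 3.2** (Inverting an Undersampled Confusion Matrix). *Let $A$ be invertible, and let $\tilde A$ be its empirical version from $k$ independent examples per class. Suppose $\lambda\ge\log(2K)$ and $44\kappa\sqrt{\lambda/k}\le1/2$. For each fixed $r$, with probability at least $1-K(K+\lceil\lambda\rceil)e^{-\lambda}$, the matrix $\tilde A$ is invertible and*

$$\|A\tilde A^{-1}r-r\|\le44\kappa\sqrt{\lambda/k}\;\|r\|.$$

### 3.2 Confidence Bounds for the Noise Level

To use (4) we must bound $\rho$, which is essentially a weighted Euclidean norm of $q$. Random signs turn such norms into linear functionals, which we can already estimate. Draw $\xi^1,\dots,\xi^J$ independently and uniformly from $\{\pm1\}^K$. For $d\in\mathbb R^K$, define

$$\Psi(d)=\Big(\frac1J\sum_{j=1}^J\psi(d\circ\xi^j)^2\Big)^{1/2},\qquad b(d)=\max_{j\le J}a(d\circ\xi^j).$$

Let $d^0=(m_y^{-1/2})_{y\in[K]}$ and $\bar\rho=2(\Psi(d^0)+n^{-1/2})$.

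**Lemma 3.3** (Self-Bounding Norm Estimate). *Under Assumption 2.1, for each fixed $d$, with probability at least $1-(2J(T+1)+2)e^{-\lambda}$,*

$$\big|\Psi(d)-\|q\circ d\|_2\big|\le\alpha\|q\circ d\|_2+b(d)\rho.\tag{5}$$

*If (5) holds for $d^0$ and $b(d^0)\le1/4$, then $\rho\le\bar\rho\le5\rho$.*

The algorithm can check the condition $b(d^0)\le1/4$. The three lemmas are proved in Appendix C.

### 3.3 Overall Algorithm

For a threshold $\tau$, let $\hat e^0_\tau$ be the vector of empirical class errors on $F_0$. In (2) we use $h_\tau=G_0\hat e_\tau^0$, and we put $R_\tau=1+2\|h_\tau\|$.

Let $r_\tau(y)$ and $\hat v_y$ be the sample mean and sample standard deviation of $L_\tau-h_\tau(Z)$ over class $y$ in the main fold. Let $\hat v_Q$ be the sample standard deviation of $h_\tau(Z)$ over the target data. Define

$$\bar v_y=\hat v_y+R_\tau\sqrt{\frac{2\lambda}{m'_y-1}},\qquad \bar v_Q=\min\Big\{R_\tau,\ \hat v_Q+R_\tau\sqrt{\frac{2\lambda}{n-1}}\Big\},\qquad d_\tau(y)=\frac{\bar v_y}{\sqrt{m'_y}} .$$

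The next two quantities bound the variance and the largest summand of the empirical version of (2):

$$\bar\sigma_\tau^2=\Big(\frac{\Psi(d_\tau)+b(d_\tau)\bar\rho}{1-\alpha}\Big)^2+\frac{\bar v_Q^2}n,\qquad \bar c_\tau=\frac{2R_\tau\bar\rho}{\sqrt{\min(N,n)}}.$$

Let $\Phi$ be the standard normal distribution function, $z_u=\Phi^{-1}(1-u)$ and $\ell=\log(2/\delta)$. We use the smaller of a Bernstein radius and a Gaussian radius:

$$\operatorname{rad}(\sigma,c)=\min\Big\{\sigma\sqrt{2\ell}+c\ell,\ \ z_{(1-2\alpha)\delta}\,\sigma+\frac c{(\alpha\delta)^2}\Big\}.$$

The upper confidence bound is

$$U(\tau)=\hat\mu^\top h_\tau+\psi(r_\tau)+a(r_\tau)\bar\rho+\operatorname{rad}(\bar\sigma_\tau,\bar c_\tau).\tag{6}$$

> **Algorithm 1.** PS-IR: PAC prediction sets by iterative refinement.
>
> 1. If $N<5(T+1)/\alpha$, return $-\infty$.
> 2. Form the folds, compute $\hat A_t$, $G_t$ and $\hat\mu$, and draw $\xi^1,\dots,\xi^J$.
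> 3. If $b(d^0)>1/4$, return $-\infty$. Otherwise compute $\bar\rho$.
> 4. Return $\hat\tau=\sup\{\tau\in\mathbb R:U(\tau')\le\varepsilon\text{ for all }\tau'\le\tau\}$.

The function $U$ changes only at observed source scores, so $m+1$ evaluations suffice. The number of arithmetic operations is polynomial in $m,n,K,1/\alpha$ and $\log(1/\delta)$.

**Theorem 3.4** (Dimension-Free PAC Prediction Sets under Label Shift). *There is a universal constant $c_0$ such that the following hold under Assumption 2.1.*

*(a) For all $m,n,K\ge2$, Algorithm 1 satisfies $\mathbb P[\theta(\hat\tau)\le\varepsilon]\ge1-\delta$.*

*(b) If also Assumption 2.2 holds and $mp_{\min}\ge c_0\kappa^2\lambda^2/\alpha^2$, then with probability at least $1-\delta$,*

$$\hat\tau\ge\tau^*(\varepsilon-\Delta),\qquad\Delta=c_0\,\kappa\sqrt{\Big(\frac\chi m+\frac1n\Big)\log\frac2\delta}\,.$$

The proof is in Appendix D. No condition links $n$ to $K$, so most classes may be absent from the target sample.

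We next describe the exact constant. Let $h^*_\tau=A^{-1}e_\tau$ and

$$\sigma(\tau)^2=\frac1m\mathbb E_P\big[w_Y^2(L_\tau-h^*_\tau(Z))^2\big]+\frac1n\operatorname{Var}_Q\big(h^*_\tau(Z)\big).$$

Since $\|h_\tau^*\|\le\kappa$, we have $\sigma(\tau)\le2\kappa s$. Let $|A^{-1}|$ be the entrywise absolute value of $A^{-1}$, and let $\Gamma\le\infty$ be the least number with $\mu^\top|A^{-1}|\le\Gamma q^\top$ entrywise.

**Assumption 3.5** (Regular sequence). The levels $\varepsilon,\delta$ are fixed and $m\to\infty$. Everything else, including $K$ and a threshold $\tau$, may depend on $m$, subject to:

1. $\kappa$, $\|w\|$ and $\Gamma$ are bounded.
2. $n/\log m\to\infty$ and $mp_{\min}/\log^{5/2}m\to\infty$.
3. $\liminf\sigma(\tau)/s>0$ and $(\varepsilon-\theta(\tau))/\sigma(\tau)\to x\in[0,\infty)$.

The first condition holds for any fixed problem that satisfies Assumption 2.2 and has all $q_y>0$. It also permits growing $K$. For instance, it holds when $p_y,q_y\asymp1/K$ and $A=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top/K$ for fixed $\gamma\in(0,1]$.

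**Theorem 3.6** (Exact Leading Constant). *Under Assumptions 2.1, 2.2 and 3.5, Algorithm 1 with $\alpha=\min\{1/4,(\log m)^{-1/4}\}$ satisfies*

$$\liminf\mathbb P[\hat\tau\ge\tau]\ge\Phi(x-z_\delta).$$

The proof is in Appendix E.

## 4 Lower Bounds

### 4.1 Setup

Our finite-sample lower bounds use *paired instances*. Let $K$ be even, $\kappa\ge2$ and $\beta=(1-1/\kappa)/2\in[1/4,1/2)$. The labels are $(j,+)$ and $(j,-)$ for $j\le K/2$, and $p$ is uniform.

A covariate is a pair $X=(Z,S)$. Here $Z$ equals $Y$ with probability $1-\beta$, and otherwise equals the other label in the pair of $Y$. The variable $S$ is uniform on $[0,1]$ and independent of $(Y,Z)$. The score is

$$f((Z,S),y)=2\cdot\mathbf 1\{Z=y\}+c_yS,\qquad c_y\in[0,1].$$

Thus $\arg\max_yf(X,y)=Z$ and $\|A^{-1}\|=\kappa$. An instance is specified by $q$ and $(c_y)$. In the instances of Theorems 4.1 and 4.3, $\theta$ is continuous, so the oracle has error exactly $\varepsilon$. Proofs are in Appendix F.

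### 4.2 Results & Discussion

**The rate.** The first bound applies to algorithms that use the data in any way.

**Theorem 4.1** (Minimax Lower Bound). *Let $\varepsilon,\delta\le1/16$ and $k\in[K/2]$. There is a paired instance with $\chi=K/k$ on which every PAC algorithm $\tilde\tau$ satisfies the following.*

*(a) With probability at least $1/2$,*

$$\theta(\tilde\tau)\le\varepsilon-\tfrac1{240}\min\big\{\varepsilon,\ \kappa s\sqrt{\log(1/\delta)}\big\}.$$

*(b) If $m\le(K-1)\log(K/2)$, then with probability at least $2/5$, $C_{\tilde\tau}(x)=[K]$ for all $x$.*

**The constant.** The second bound applies along every regular sequence.

**Theorem 4.2** (Optimality of the Constant). *Under Assumptions 2.1, 2.2 and 3.5, every PAC algorithm $\tilde\tau$ that uses the target covariates only through $g$ satisfies*

$$\limsup\mathbb P[\tilde\tau\ge\tau]\le\Phi(x-z_\delta).$$

**Confidence regions.** Consider any rule that computes a set $W$ from the source pairs $(Y,Z)$, the target predictions and independent randomness, with $\mathbb P[w\in W]\ge1-\delta$ on all paired instances. This covers the regions of Si et al. (2024) and Li et al. (2026), where we read a failed construction as $W=\mathbb R^K$. To isolate the cost of the region, we reveal the source distribution after $W$ is computed. The largest threshold that is safe throughout $W$ is then

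$$\tau_W=\sup\{\tau:\mathbb E_P[w'_YL_\tau]\le\varepsilon\text{ for all }w'\in W\text{ with }w'\ge0,\ p^\top w'=1\}.$$

**Theorem 4.3** (Cost of a Confidence Region). *Let $\varepsilon,\delta\le1/16$ and $K\ge16$. For all $m,n$ and every such rule, there is a paired instance with $\|w\|\le2$ on which*

$$\mathbb E\big(\varepsilon-\theta(\tau_W)\big)_+\ge\frac{\varepsilon}{480}\min\Big\{1,\ \kappa\sqrt{K/n}\Big\}.$$

**Discussion.** Theorem 4.1(a) matches the slack in Theorem 3.4(b) in each of $m,n,\chi,\kappa$ and $\delta$. For a balanced source and fixed $\kappa,\delta$, Theorem 4.1(b) matches our requirement $m\gtrsim K\log^2K$ up to one logarithmic factor. On the instances of Theorem 4.3, our slack is $O(\kappa\sqrt{\ell/n})$ once $m\ge n$ meets the condition of Theorem 3.4(b). For fixed $\varepsilon,\delta$ and $n\ge\kappa^2K$, this is smaller by a factor of order $\sqrt K$, and tightening the region cannot recover that factor.

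## 5 Conclusion

Bounding the target error directly gives PAC prediction sets whose slack is minimax optimal and free of the number of classes. Our results are theoretical, and optimality is within the threshold family $C_\tau$. The numerical constants in Algorithm 1 are conservative, so earlier methods may be better at moderate sample sizes. One can run two valid methods at level $\delta/2$ and keep the larger threshold. Reducing the constants and closing the gap between $K\log K$ and $K\log^2K$ labeled examples remain open.

## A Additional Related Work

**Residual correction.** Iterative refinement is classical (Wilkinson, 1963), as is its use with fresh random samples (Halton, 1962). Identity (2) is the usual doubly robust decomposition; see Lee et al. (2025) for label shift. Higher-order bias corrections based on sample splitting appear in Robins et al. (2008), Fan et al. (2019) and Chang & Kuchibhotla (2026). We combine residual correction with an observable error bound that stays valid when the correction fails.

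**Concentration and calibration.** Estimating norms by random signs is due to Alon et al. (1999). Lemma 3.2 bounds moments of matrix powers, in the tradition of Geman (1986). Austern & Mackey (2022), among others, combine Gaussian approximation with variance bounds to obtain valid and efficient intervals for means. Lemma B.2 adapts a standard argument that Isaev et al. (2026) also use. The threshold rule in step 4 of Algorithm 1 is that of Bates et al. (2021).

## B Background on Concentration Inequalities

We use the standard inequalities of Hoeffding, Chernoff, McDiarmid, Doob and Dvoretzky–Kiefer–Wolfowitz (DKW), together with the following results.

**(B1)** (Achlioptas, 2003). For fixed $v$ and independent uniform sign vectors $\xi^j$,

$$\mathbb P\Big[\Big|\tfrac1J\textstyle\sum_j(v^\top\xi^j)^2-\|v\|_2^2\Big|>\alpha\|v\|_2^2\Big]\le2e^{-J(\alpha^2/4-\alpha^3/6)}.$$

For our $J$ and $\alpha$, this is at most $2e^{-\lambda}$.

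**(B2)** (Maurer & Pontil, 2009, Theorem 10). Take $k\ge2$ i.i.d. variables in an interval of length $R$. With probability at least $1-2e^{-\lambda}$, the square root of the unbiased sample variance is within $R\sqrt{2\lambda/(k-1)}$ of the standard deviation.

**(B3)** Let $V$ be a sum of independent centered variables, each bounded in absolute value by $c>0$, with $\operatorname{Var}V=\sigma^2$. Bernstein's inequality gives $\mathbb P[V>\sigma\sqrt{2\ell}+c\ell]\le e^{-\ell}$. For $\sigma>0$, the Berry–Esseen theorem, whose constant is below one (Shevtsova, 2010), gives $\sup_z|\mathbb P[V\le z\sigma]-\Phi(z)|\le c/\sigma$.

**Lemma B.1.** *For $V$ as in (B3), $\mathbb P[V>\operatorname{rad}(\sigma,c)]\le(1-\alpha)\delta$.*

*Proof.* Both radii are deterministic, so it suffices to check each one. The first has tail probability at most $\delta/2$. For the second, if $\sigma\ge c/(\alpha\delta)$, Berry–Esseen bounds the tail by $(1-2\alpha)\delta+\alpha\delta$. Otherwise, since $z_{(1-2\alpha)\delta}\ge0$, Chebyshev's inequality bounds it by $\sigma^2(\alpha\delta)^4/c^2\le(\alpha\delta)^2$. ∎

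**Lemma B.2.** *Let $\varphi_i:I\to[0,1]$ be independent random left-continuous functions on an interval, all nondecreasing or all nonincreasing. For real $c_i$, let $D=\sup_{I}|\sum_ic_i(\varphi_i-\mathbb E\varphi_i)|$. Then*

$$\mathbb ED\le4\Big(\sup_I\sum_ic_i^2\,\mathbb E\varphi_i\Big)^{1/2},\qquad \mathbb P\big[D>(4+\sqrt{u/2})\|c\|_2\big]\le e^{-u}.$$

*Proof.* Introduce independent signs $\xi_i$ and uniform variables $S_i$ on $[0,1]$. Symmetrization and Jensen's inequality give

$$\mathbb ED\le2\,\mathbb E\sup_{\tau\in I}\Big|\sum_i\xi_ic_i\mathbf 1\{S_i<\varphi_i(\tau)\}\Big|.$$

Given $(S_i,\varphi_i)_i$, the index sets in this sum are nested. The supremum is therefore at most a maximum of partial sums in a fixed order. Doob's $L^2$ inequality bounds its conditional mean by $2(\sum_ic_i^2\mathbf 1\{S_i<\sup_I\varphi_i\})^{1/2}$. Jensen's inequality and monotone convergence give the first claim. The second follows from McDiarmid's inequality, since changing $\varphi_i$ moves $D$ by at most $|c_i|$. ∎

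## C Proofs of Lemmas 3.1–3.3

### C.1 Proof of Lemma 3.1

Telescoping (3) and using $q^\top A=\mu^\top$, we get

$$q^\top r-\psi(r)=\sum_{t=1}^Tq^\top(\hat A_t-A)u^t-(\hat\mu-\mu)^\top\sum_{t=1}^Tu^t+q^\top r^{T+1}.$$

Let $\rho_0^2=\sum_yq_y^2/m_y$. The vector $u^t$ is independent of $F_t$. Given $u^t$, the $t$-th term of the first sum is a sum of independent centered variables. For each $y$, it has $\lceil\pi_tm_y\rceil$ summands of range at most $2q_y\|u^t\|/\lceil\pi_tm_y\rceil$. By Hoeffding's inequality, its absolute value is at most $\|u^t\|\rho_0\sqrt{2\lambda/\pi_t}$, except with probability $2e^{-\lambda}$.

All the $u^t$ are independent of the target sample. So the middle term has absolute value at most $\sqrt{2\lambda/n}\sum_t\|u^t\|$, except with probability $2e^{-\lambda}$.

Cauchy–Schwarz gives $1=\sum_yq_y\le\rho_0\sqrt m$, so $|q^\top r^{T+1}|\le\sqrt m\|r^{T+1}\|\rho$. Adding the bounds, and using $\pi_t\le1$ and $\rho_0+n^{-1/2}\le\sqrt2\rho$, proves (4). ∎

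### C.2 Proof of Lemma 3.2

Write $\tilde A=k^{-1}\sum_{i=1}^kA_i$, where row $y$ of $A_i$ indicates the prediction for the $i$-th example of class $y$. The matrices $B_i=I-A_iA^{-1}$ are independent and centered, and $\|B_i\|\le1+\kappa\le2\kappa$. Their average $B$ satisfies $\tilde A=(I-B)A$.

Fix a coordinate $y$, a vector $v$ with $\|v\|\le1$, and positive integers $j,l$ with $d:=jl\le k$. Expand $\mathbb E[(B^jv)_y^{2l}]$ as $k^{-2d}$ times a sum over index sequences in $[k]^{2d}$. Each term is the expectation of a product of $2l$ factors of the form $(B_{i_1}\cdots B_{i_j}v)_y$, so its absolute value is at most $(2\kappa)^{2d}$.

If some index occurs exactly once, the product is linear in that centered matrix, and the term vanishes. The remaining sequences use at most $d$ distinct indices, so there are at most $\binom kd d^{2d}\le(ekd)^d$ of them. Hence

$$\mathbb E\big[(B^jv)_y^{2l}\big]\le(4e\kappa^2d/k)^d.$$

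Put $u=4e\kappa\sqrt{\lambda/k}\le1/8$ and $j_0=\lceil\lambda\rceil$. For $j\le j_0$, choose $l=\lceil j_0/j\rceil$, so that $\lambda\le d\le4\lambda\le k$. Markov's inequality gives

$$\mathbb P\big[|(B^jv)_y|>u^j\big]\le\Big(\frac d{4e\lambda}\Big)^d\le e^{-\lambda}.$$

By homogeneity we may assume $\|r\|=1$. Apply the last bound to $v=r$ for all $y$ and all $j\le j_0$. Apply it also to each standard basis vector, for all $y$ and $j=j_0$. Except with probability $K(j_0+K)e^{-\lambda}$,

$$\|B^jr\|\le u^j\quad(j\le j_0),\qquad\|B^{j_0}\|\le Ku^{j_0}\le Ke^{-\lambda}\le\tfrac12.$$

On this event the Neumann series of $B$ converges. Thus $\tilde A$ is invertible and $A\tilde A^{-1}=(I-B)^{-1}$. Finally,

$$\|A\tilde A^{-1}r-r\|=\Big\|\sum_{i\ge0}B^{ij_0}\sum_{j=1}^{j_0}B^jr\Big\|\le\frac{2u}{1-u}\le44\kappa\sqrt{\lambda/k}.\qquad∎$$

### C.3 Proof of Lemma 3.3

Condition on the signs and apply Lemma 3.1 to each $d\circ\xi^j$. By the triangle inequality in $\mathbb R^J$, $\Psi(d)$ is within $b(d)\rho$ of the root mean square of the numbers $(q\circ d)^\top\xi^j$. By (B1), that root mean square lies between $(1-\alpha)\|q\circ d\|_2$ and $(1+\alpha)\|q\circ d\|_2$. A union bound proves (5).

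Now suppose (5) holds for $d^0$ and $b(d^0)\le1/4$. Since $\|q\circ d^0\|_2=\rho_0$,

$$\tfrac34\rho\le(1-\alpha)\rho_0+n^{-1/2}\le\Psi(d^0)+\tfrac14\rho+n^{-1/2},$$

so $\rho\le\bar\rho$. Also $\Psi(d^0)\le\frac32\rho$, so $\bar\rho\le5\rho$. ∎

## D Proof of Theorem 3.4

If step 1 does not stop the algorithm, then $m\ge20/\alpha$ and $M\ge40/\alpha^2\ge640$. It follows that $2J+1\le M^2$, and that each of $m+1$, $K+1$, $T+1$ and $\lceil\lambda\rceil$ is at most $M/2$. Recall that $e^{-\lambda}=M^{-10}$.

Let $\hat e_\tau$ and $\hat A$ be the empirical class errors and confusion matrix of the main fold. Then $r_\tau=\hat e_\tau-\hat Ah_\tau$. Define

$$V(\tau)=\hat\mu^\top h_\tau+q^\top(\hat e_\tau-\hat Ah_\tau)-\theta(\tau).$$

### D.1 Coverage

An early stop gives zero error. So condition on source labels that pass step 1, and fix $\tau\in\mathbb R$.

Given $F_0$ and $F_0'$, the vector $h_\tau$ is fixed. By (2), $V(\tau)$ is then a sum of independent centered variables, one for each main-fold example and each target example. Let $v_y$ be the standard deviation of $L_\tau-h_\tau(Z)$ in class $y$, and let $v_Q$ be that of $h_\tau(Z)$ under $Q$. The conditional variance is

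$$\tilde\sigma^2=\sum_y\frac{q_y^2v_y^2}{m'_y}+\frac{v_Q^2}n.$$

Each summand is bounded by $q_yR_\tau/m_y'$ or by $R_\tau/n$, and hence by $\tilde c=2R_\tau\rho/\sqrt{\min(N,n)}$. Lemma B.1 gives $-V(\tau)\le\operatorname{rad}(\tilde\sigma,\tilde c)$, except with probability $(1-\alpha)\delta$.

The vectors $r_\tau$ and $d_\tau$ depend only on $F_0,F_0',F$. They are therefore independent of the folds used in (3), of the target data and of the signs. Apply Lemma 3.1 to $r_\tau$, Lemma 3.3 to $d^0$ and $d_\tau$, and (B2) to the $K+1$ standard deviations. The total failure probability is at most

$$\big(2(2J+1)(T+1)+4+2(K+1)\big)e^{-\lambda}\le3M^{-7}\le\alpha\delta.$$

Suppose all these bounds hold and step 3 does not stop the algorithm. Then $\rho\le\bar\rho$, so $\tilde c\le\bar c_\tau$. Also $v_y\le\bar v_y$ and $v_Q\le\bar v_Q$, so (5) gives $\tilde\sigma\le\bar\sigma_\tau$. Since $\operatorname{rad}$ is nondecreasing in both arguments,

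$$\theta(\tau)=\hat\mu^\top h_\tau+q^\top r_\tau-V(\tau)\le U(\tau).$$

Thus the probability of reaching step 4 with $U(\tau)<\theta(\tau)$ is at most $\delta$.

If $\hat\tau>\tau>\tau^*(\varepsilon)$, then $U(\tau)\le\varepsilon<\theta(\tau)$. Hence $\mathbb P[\hat\tau>\tau]\le\delta$ for every $\tau>\tau^*(\varepsilon)$. Letting $\tau\downarrow\tau^*(\varepsilon)$ gives $\mathbb P[\hat\tau>\tau^*(\varepsilon)]\le\delta$. Left-continuity gives $\theta(\tau^*(\varepsilon))\le\varepsilon$, which proves (a). ∎

### D.2 A Uniform Expansion

Let $V^*(\tau)$ be $V(\tau)$ with $h_\tau$ replaced by $h^*_\tau$. Put

$$\zeta=\frac{\kappa\lambda}{\alpha\sqrt{mp_{\min}}},\qquad\omega=\alpha+\zeta+\min\{1,\sqrt{\lambda/n}\}.$$

Call the source labels *typical* if $|m_y-mp_y|\le\zeta mp_y$ for all $y$.

**Lemma D.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\zeta$ is below a small universal constant. With probability at least $1-1/M$, the labels are typical, the algorithm reaches step 4, and for all $\tau$,*

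$$U(\tau)\le\theta(\tau)+V^*(\tau)+c_1\kappa\zeta s+\operatorname{rad}\Big(\sigma(\tau)+c_1\kappa\omega s,\ \frac{c_1\kappa s}{\sqrt{\min(N,n)}}\Big),\tag{7}$$

*where $c_1$ is a universal constant.*

*Proof.* We exclude at most $M^4$ events, each of probability at most $M^3e^{-\lambda}$.

Chernoff's bound shows that each class count is atypical with probability at most $2e^{-\zeta^2mp_{\min}/3}\le2e^{-\lambda}$. Condition on typical labels. Then $\rho\asymp s$ and $N\ge\kappa^2\lambda^2/(2\alpha^2\zeta^2)$. Since $T+1\le\lambda$, step 1 is passed. We use the abbreviation

$$\eta=\kappa\sqrt{\frac\lambda{\alpha N}}\lesssim\zeta\sqrt{\frac\alpha\lambda}.$$

**Contraction.** Fix an input $r$ to (3). We have $k_t\ge\alpha N/(10\lambda)$, so $\kappa\sqrt{\lambda/k_t}\lesssim\zeta$. Since $r^t$ is independent of $F_t'$, Lemma 3.2 gives $\|Au^t-r^t\|\le\|r^t\|/4$. In particular,

$$\|u^t\|\le\kappa\|Au^t\|\le2\kappa\|r^t\|.$$

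Since $u^t$ is independent of $F_t$, Hoeffding's inequality in each row gives

$$\|(\hat A_t-A)u^t\|\le\|u^t\|\sqrt{2\lambda/k_t}\le\|r^t\|/4.$$

So $\|r^{t+1}\|\le\|r^t\|/2$ for all $t$, except with probability $TK(K+\lceil\lambda\rceil+2)e^{-\lambda}\le M^3e^{-\lambda}$. Using $\pi_t\ge\alpha2^{-t}/10$ and $2^{-T}\le1/m$, we obtain

$$a(r)\lesssim\kappa\sqrt{\lambda/\alpha}\,\|r\|.\tag{8}$$

Given $F_0,F_0',F$, the pair $(r_\tau,d_\tau)$ takes at most $m+1$ values as $\tau$ varies. Given the signs as well, the algorithm supplies at most $M^3$ fixed inputs to (3). We may therefore assume (4) and (8) for all these inputs, and (5) for $d^0$ and every $d_\tau$. Since $\|d^0\|=N^{-1/2}$, we get $b(d^0)\lesssim\eta$. Hence step 3 is passed and $\bar\rho\le5\rho$.

**The initial residual.** The DKW inequality in each class gives $\|\hat e^0_\tau-e_\tau\|+\|\hat e_\tau-e_\tau\|\lesssim\eta$ for all $\tau$. Given $F_0$, apply Lemma 3.2 to the at most $m+1$ values of $\hat e^0_\tau$. Since $k_0\ge\alpha N/10$, this gives $\|Ah_\tau-\hat e^0_\tau\|\lesssim\eta$. Hence, for all $\tau$,

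$$\|Ah_\tau-e_\tau\|\lesssim\eta,\qquad\|h_\tau-h^*_\tau\|\lesssim\kappa\eta,\qquad R_\tau\lesssim\kappa.\tag{9}$$

Given $F_0,F_0'$, apply Hoeffding's inequality to each row and each value of $h_\tau$. This gives $\|(\hat A-A)h_\tau\|\lesssim\eta$. Therefore $\|r_\tau\|\lesssim\eta$, and (8) gives $a(r_\tau)\lesssim\kappa\zeta$. By (4) and (6),

$$U(\tau)\le\theta(\tau)+V(\tau)+O(\kappa\zeta s)+\operatorname{rad}(\bar\sigma_\tau,\bar c_\tau).\tag{10}$$

**The radius.** The required bound on $\bar c_\tau$ follows from (9). Let $v_y^*,v_Q^*$ be the standard deviations $v_y,v_Q$ with $h^*_\tau$ in place of $h_\tau$. Since $\mathbb E[L_\tau-h^*_\tau(Z)\mid Y]=0$,

$$\sigma(\tau)^2=\sum_y\frac{q_y^2(v^*_y)^2}{mp_y}+\frac{(v_Q^*)^2}n.$$

To apply (B2) uniformly in $\tau$, we reduce to finitely many functions. In class $y$, choose at most $2m+3$ deterministic lower half-lines of scores, open or closed, with the following property: each $\{f(X,y)<\tau\}$ lies between two of them whose probabilities differ by at most $1/m$. The open and closed half-lines at the $i/m$ quantiles, $1\le i<m$, together with the empty set and the whole line, have this property.

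Given $F_0,F_0'$, apply (B2) to each of their indicators minus each value of $h_\tau(Z)$. By Bernstein's inequality, the gap between each pair of consecutive half-lines with probability at most $1/m$ has empirical mass $O(\lambda/N)$ in class $y$ of the main fold. Replacing $L_\tau$ by the lower indicator thus changes both the sample and the population standard deviation by $O(\sqrt{\lambda/N})$. For the target, apply (B2) to each value of $h_\tau$. With (9), we obtain for all $\tau$ and $y$,

$$\bar v_y\le v_y^*+O(\kappa\eta),\qquad\bar v_Q\le v_Q^*+O\big(\kappa\eta+\kappa\min\{1,\sqrt{\lambda/n}\}\big).$$

In particular $\|d_\tau\|\lesssim\kappa/\sqrt N$, so $b(d_\tau)\lesssim\kappa\eta$ by (8). Also $m_y'=(1+O(\alpha+\zeta))mp_y$. Now (5) and the triangle inequality give $\bar\sigma_\tau\le\sigma(\tau)+O(\kappa\omega s)$.

**Replacing $V$ by $V^*$.** We have $V(\tau)-V^*(\tau)=D(h_\tau-h_\tau^*)$, where $D(h)=\hat\mu^\top h-q^\top\hat Ah$. Always $|D(h)|\le2\|h\|$. For fixed $h$, Hoeffding's inequality gives $|D(h)|\lesssim\|h\|s\sqrt\lambda$, except with probability $2e^{-\lambda}$.

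Round each coordinate of $e_\tau$ down to a multiple of $1/m$, obtaining $\tilde e_\tau$. By monotonicity, $\tilde e_\tau$ takes at most $Km+1$ values. Given $F_0,F_0'$, the vector $h_\tau-A^{-1}\tilde e_\tau$ therefore takes at most $M^3$ values, and we apply Hoeffding's bound to each. By (9), each has norm $O(\kappa\eta)$. Hence, for all $\tau$,

$$|V(\tau)-V^*(\tau)|\lesssim\kappa\eta s\sqrt\lambda+\kappa/m\lesssim\kappa\zeta s,$$

where we used $s,\zeta\ge m^{-1/2}$. Substituting into (10) proves (7). ∎

### D.3 Size

For $c_0$ large, the hypothesis of (b) makes Lemma D.1 applicable. If $n<\ell$, then $\Delta>1$ and the claim is trivial. So assume $n\ge\ell$. For typical labels we also have $N\ge\ell$. Using the Bernstein radius, the last two terms of (7) are $O(\kappa s\sqrt\ell)$.

Write $A^{-1}=H^+-H^-$ for the entrywise positive and negative parts. Then

$$h^*_\tau=H^+e_\tau-H^-e_\tau,\tag{11}$$

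and each coordinate of $H^\pm e_\tau$ is nondecreasing in $\tau$ with values in $[0,\kappa]$.

Given typical labels, $V^*$ is therefore a sum of three processes of the form in Lemma B.2, built from $L_\tau$ and $(H^\pm e_\tau)(Z)/\kappa$. Their coefficients have absolute value at most $\kappa q_y/m_y'$ on the main fold and $\kappa/n$ on the target data, so $\|c\|_2\lesssim\kappa s$. Taking $u=\log(6/\delta)$ gives $\sup_\tau|V^*(\tau)|\lesssim\kappa s\sqrt\ell$, except with probability $\delta/2$.

Since $1/M\le\delta/2$, with probability at least $1-\delta$ we have $U(\tau)\le\theta(\tau)+\Delta$ for all $\tau$. On this event, $\theta(\tau)\le\varepsilon-\Delta$ implies $U(\tau')\le\varepsilon$ for all $\tau'\le\tau$. Hence $\hat\tau\ge\tau^*(\varepsilon-\Delta)$. ∎

## E Proof of Theorem 3.6

Under Assumption 3.5, $\lambda\asymp\log m$ and $s,\zeta,\omega\to0$. For typical labels, $\alpha^4\min(N,n)\to\infty$. Using the Gaussian radius in (7), with probability tending to one,

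$$U(\tau')\le\theta(\tau')+V^*(\tau')+z_\delta\sigma(\tau')+o(s)\quad\text{uniformly in }\tau'.\tag{12}$$

We condition on typical labels; the estimates below are uniform over them. Let $I=\{\tau'\le\tau:\theta(\tau)-\theta(\tau')\le\sqrt s\}$.

Suppose first that $\tau'\le\tau$ lies outside $I$. Then $\theta(\tau')\le\varepsilon+O(s)-\sqrt s$. The other terms of (12) are $O_{\mathbb P}(s)$ uniformly, by Lemma B.2. So with probability tending to one, $U(\tau')\le\varepsilon$ for all such $\tau'$.

For $\tau'\in I$, the vector $e_\tau-e_{\tau'}$ is nonnegative, and the definition of $\Gamma$ gives

$$\mathbb E_Q[L_\tau-L_{\tau'}]\le\sqrt s,\qquad\mu^\top H^\pm(e_\tau-e_{\tau'})\le\Gamma q^\top(e_\tau-e_{\tau'})\le\Gamma\sqrt s.\tag{13}$$

Apply Lemma B.2 to the three monotone parts of $V^*(\tau)-V^*(\tau')$ given by (11). Since $q_y/m_y'=O(1/m)$, (13) shows that $\sum_ic_i^2\mathbb E\varphi_i=O(s^2\sqrt s)$ for each part. Hence

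$$\sup_{\tau'\in I}|V^*(\tau')-V^*(\tau)|=o_{\mathbb P}(s).$$

The increments in (13) are bounded and $w_y^2p_y\le\|w\|q_y$. So the triangle inequality in $L^2$ also gives $\sup_{\tau'\in I}|\sigma(\tau')-\sigma(\tau)|=O(s^{5/4})$. Therefore

$$\sup_{\tau'\in I}U(\tau')\le\theta(\tau)+V^*(\tau)+z_\delta\sigma(\tau)+o_{\mathbb P}(s).$$

Finally, $V^*(\tau)$ has variance $(1+o(1))\sigma(\tau)^2\asymp s^2$, and its independent centered summands are $O(s^2)$. By the central limit theorem, $V^*(\tau)/\sigma(\tau)$ is asymptotically standard normal. The last right-hand side is thus at most $\varepsilon$ with probability tending to $\Phi(x-z_\delta)$. Since $\hat\tau\ge\tau$ whenever $U\le\varepsilon$ on $(-\infty,\tau]$, the claim follows. ∎

## F Proofs of the Lower Bounds

For laws $\mathbb P,\mathbb P'$ and an event $E$, data processing gives

$$\operatorname{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.\tag{14}$$

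We also use that the KL divergence is at most the chi-square divergence.

### F.1 Proof of Theorem 4.1

Take $c_{(j,+)}=1$ and $c_{(j,-)}=0$. Let $q$ be uniform on $(1,+),\dots,(k,+)$. Then $\chi=K/k$ and $\theta(\tau)=\beta\tau$ on $[0,1]$.

**Part (a).** Let $t=\min\{\varepsilon,\kappa s\sqrt{\log(1/\delta)}/12\}$. Form $q'$ by moving a fraction $t$ of the mass of each $(j,+)$ to $(j,-)$. We consider two alternatives with target label law $q'$.

In the first, the class-conditional laws are unchanged. Within each occupied pair, the target probability of a minus prediction changes from $\beta$ to $\beta+t/\kappa\in[1/4,1/2]$. The KL divergence from the original data law to this one is at most $8nt^2/\kappa^2$.

In the second, we also change the flip probability of the classes $(1,+),\dots,(k,+)$ to

$$\beta'=\beta-\frac t{\kappa(1-t)}\ge\frac14-\frac1{30}.$$

Since $(1-t)\beta'+t(1-\beta)=\beta$, the target covariate law is unchanged. The divergence comes from the source sample and is at most

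$$\frac{mk}K\cdot\frac{(\beta-\beta')^2}{\beta'(1-\beta')}\le\frac{8mt^2}{\chi\kappa^2}.$$

Because $\min(n,m/\chi)\le2/s^2$, one of the two divergences is at most $16t^2/(\kappa s)^2\le\frac19\log(1/\delta)$.

Set $\tau_0=(\varepsilon-t/20)/\beta\in(0,1/4]$. Under either alternative, the error at $\tau_0$ is at least

$$(1-t)\beta'\tau_0+t\beta=\beta\tau_0+t\big(\beta-(1-\beta)\tau_0\big)\ge\varepsilon-\frac t{20}+\frac t{16}>\varepsilon.$$

So $E=\{\tilde\tau\ge\tau_0\}$ has probability at most $\delta$ under both alternatives. If $\mathbb P(E)>1/2$ on the original instance, then (14) makes both divergences at least $\frac14\log(1/\delta)$, a contradiction. Outside $E$, we have $\theta(\tilde\tau)\le\varepsilon-t/20$.

**Part (b).** Fix a minus label $y$. Consider the source $P(\cdot\mid Y\ne y)$ and the target with $Y=y$ and $X\sim Q_X$. This pair satisfies Assumption 2.1. Its data have the law of the original data conditioned on $y$ being absent from the source sample. Its error at any $\tau>0$ is at least $Q(Z\ne y)\ge1/2$. Hence, on the original instance,

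$$\mathbb P[\tilde\tau\le0\mid y\text{ is absent}]\ge1-\delta.$$

Let $H$ count the absent minus labels. Summing over $y$ gives $\mathbb E[H\mathbf 1\{\tilde\tau\le0\}]\ge(1-\delta)\mathbb EH$. The bound on $m$ gives $\mathbb EH=\frac K2(1-1/K)^m\ge1$. Since $1-2/K\le(1-1/K)^2$, we also have $\mathbb EH^2\le\mathbb EH+(\mathbb EH)^2\le2(\mathbb EH)^2$. By Cauchy–Schwarz,

$$\mathbb P[\tilde\tau\le0]\ge(1-\delta)^2/2\ge2/5.$$

All scores are nonnegative, so $\tilde\tau\le0$ returns every label. ∎

### F.2 Proof of Theorem 4.2

Fix $x'>x$. Abbreviate $\sigma=\sigma(\tau)$ and $h=h^*_\tau$, and put $t=x'/\sigma$. Define

$$\phi_P=\frac tm\,w_Y(L_\tau-h(Z)),\qquad\phi_Q(z)=\frac tn\big(h(z)-\theta(\tau)\big).$$

Then $\mathbb E_P[\phi_P\mid Y]=0$, $\mathbb E_Q\phi_Q=0$ and $m\mathbb E_P\phi_P^2+n\mathbb E_Q\phi_Q^2=x'^2$. Both functions are bounded in absolute value by some $u=O(s)=o(1)$.

**An alternative pair.** Let $dP'=(1+\phi_P)\,dP$ and $\mu'=\mu\circ(1+\phi_Q)$. The law $P'$ has label distribution $p$ and confusion matrix $A'=A+B$, with $|B|\le uA$ entrywise. On the box $\{0\le v\le2q\}$, consider the map

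$$v\mapsto q+(A^{-1})^\top(\mu'-\mu-B^\top v).$$

Its value differs from $q$ entrywise by at most $3u|A^{-1}|^\top\mu\le3u\Gamma q$. For large $m$ it maps the box into itself, so Brouwer's theorem gives a fixed point $q'$. This point satisfies $A'^\top q'=\mu'$ and $|q'-q|\le3u\Gamma q$. Since $A'$ is row-stochastic, $q'$ sums to one.

Let $Q'$ have label law $q'$ and the class-conditional laws of $P'$. Then $(P',Q')$ satisfies Assumption 2.1, and $Z$ has law $\mu'$ under $Q'$. By (2), its error at $\tau$ is

$$\mu'^\top h+\sum_yq_y'\,\mathbb E_{P'}[L_\tau-h(Z)\mid Y=y]=\theta(\tau)+\frac tn(v_Q^*)^2+\frac tm\sum_yq_y'w_y(v_y^*)^2.$$

This equals $\theta(\tau)+(x'+o(1))\sigma$, which exceeds $\varepsilon$ for large $m$. So $E=\{\tilde\tau\ge\tau\}$ has probability at most $\delta$ under the alternative.

**Change of measure.** Let $\Lambda$ be the likelihood ratio of the alternative to the original law, for the source sample and the target predictions. It is a product of independent factors $1+\phi_i$. Under the original law, the $\phi_i$ are centered, bounded by $u$, and have total variance $x'^2$. The central limit theorem and a Taylor expansion give $\log\Lambda\Rightarrow x'G-x'^2/2$, with $G$ standard normal.

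For every $c>0$,

$$\mathbb P(E)=c\,\mathbb P'(E)+\mathbb E[\mathbf 1_E(1-c\Lambda)]\le c\delta+\mathbb E(1-c\Lambda)_+.$$

Choose $c$ so that $ce^{x'G-x'^2/2}=1$ at $G=x'-z_\delta$. The last expectation is that of a bounded continuous function of $\log\Lambda$, and it converges to $\Phi(x'-z_\delta)-c\,\Phi(-z_\delta)$. Since $\Phi(-z_\delta)=\delta$, we get $\limsup\mathbb P(E)\le\Phi(x'-z_\delta)$. Let $x'\downarrow x$. ∎

### F.3 Proof of Theorem 4.3

Let $k=K/2$ and $\eta=\min\{1,\frac\kappa6\sqrt{K/n}\}$. Draw $v$ and $\xi$ independently and uniformly from $\{\pm1\}^k$. Let the target label law be $q^v_{(j,\pm)}=(1\pm\eta v_j)/K$. Set $c_{(j,\xi_j)}=1/2$ and $c_{(j,-\xi_j)}=1$. For $\tau\in[0,1/2]$, the error under $q^v$ is $\beta\tau x_v$, where

$$x_v=\frac32+\frac\eta K\,v^\top\xi\in[1,2].$$

Let $\mathcal V=\{v'\in\{\pm1\}^k:Kq^{v'}\in W\}$. The data used to build $W$ do not involve $\xi$, so $(v,\mathcal V)$ is independent of $\xi$.

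**The region is large.** The target law of $Z$ is $(1\pm\eta v_j/\kappa)/K$. Its divergence from the uniform law is at most $\eta^2/\kappa^2$. So the mutual information between $v$ and $\mathcal V$ is at most $n\eta^2/\kappa^2\le k/18$.

Consider the event $\{v\in\mathcal V,\ |\mathcal V|\le2^{k/2}\}$. Under the product of the marginal laws of $v$ and $\mathcal V$, it has probability at most $2^{-k/2}$. By (14), its actual probability is at most $1/(9\log2)+2/k<0.42$. Since $\mathbb P[v\in\mathcal V]\ge15/16$, the event

$$E=\{v\in\mathcal V,\ |\mathcal V|>2^{k/2}\}$$

has probability at least $1/2$.

**A large region forces slack.** By the Sauer–Shelah lemma, a subset of $\{\pm1\}^k$ of VC dimension at most $k/10$ has at most $(10e)^{k/10}<2^{k/2}$ elements. So on $E$, the set $\mathcal V$ shatters more than $k/10$ coordinates. Choose $v'\in\mathcal V$ to agree with $\xi$ on these coordinates, with the choice depending on $\xi$ only through them. The other coordinates contribute zero on average, as does $v^\top\xi$. Hence

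$$\mathbb E_\xi\max_{v'\in\mathcal V}(v'-v)^\top\xi\ge k/10=K/20.$$

Let $\bar x=\max_{v'\in\mathcal V}x_{v'}$. On $E$ we have $x_v\le\bar x\le2$ and $\tau_W\le\varepsilon/(\beta\bar x)\le1/4$. Therefore

$$\varepsilon-\theta(\tau_W)\ge\varepsilon\,\frac{\bar x-x_v}{\bar x}\ge\frac{\varepsilon\eta}{2K}\max_{v'\in\mathcal V}(v'-v)^\top\xi.$$

Averaging over $\xi$, $v$ and the data gives $\mathbb E(\varepsilon-\theta(\tau_W))_+\ge\varepsilon\eta/80$. Some fixed $(v,\xi)$ attains at least this average, and $\eta\ge\frac16\min\{1,\kappa\sqrt{K/n}\}$. ∎
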